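# Bayesian Pricing without Unique Optima: A Lipschitz Threshold for Generic Stability under Countable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schinkel, Tuinstra and Vermeulen show that the prices of Bayesian firms converge under 'no statistical surprise', provided that every belief has exactly one optimal price. This proviso appears to exclude only knife-edge ties. We determine how far that is so for firms with a scalar price, a constant marginal cost and a countable prior on piecewise $C^2$ demand curves. If the Lipschitz constants of the curves have a finite prior mean, the proviso can be dropped at almost every marginal cost. For each $\alpha<1$, it is not enough that the curves are uniformly $\alpha$-Hölder and that their Lipschitz constants have a finite moment of order $\alpha$. In the counterexample a single firm faces linear demand on a short price interval, gives the truth prior probability near one, and also entertains non-monotone curves. With probability near one its price, and even its average price, oscillates for ever. This holds throughout an open set of profit functions, and for all discount factors up to any prescribed bound below one.

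Journal of Economic Literature Classification Numbers: C11, C62, D21, D42, D83.

KEYWORDS: Bayesian learning, Conjectural equilibrium, Global stability, Genericity.

## 1. Introduction

A theory of price formation should explain why prices come to rest. Schinkel, Tuinstra and Vermeulen (2000, 2002), henceforth STV, give an explanation in two steps. First, beliefs converge if the objective law of a firm's sales is absolutely continuous with respect to its subjective law. They call this 'no statistical surprise'. Second, prices follow beliefs, because every belief is assumed to have a unique optimal price.

The assumption behind the second step is demanding. It fails on any finite price grid on which beliefs matter. It can also fail when every conjectured profit function is single-peaked, since mixtures of such functions need not be. Without it, a firm that ends up indifferent between two prices may alternate between them. The obvious reply is that a small change in costs would break the tie. However, the limit belief depends on the prices that were charged, and these depend on costs. Learning might therefore restore the tie after every perturbation.

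This paper shows when the reply is valid and when it is not. Theorem 1 extends the STV stability result to almost every constant marginal cost, with no uniqueness assumption, in two cases. The first is that every price identifies the demand parameter. The second is that the prior is countable, the conjectured demand curves are piecewise $C^2$, and their Lipschitz constants have a finite mean.

The main result, Theorem 2, shows that the Lipschitz condition is sharp on the Hölder scale and on the scale of moments. We construct a correctly specified one-firm economy in which prices fail to converge, with high probability, for every profit function in an open set. Hence, under the continuity assumptions of STV, the absence of statistical surprise does not deliver stability even for generic smooth costs.

The literature on learning by a single firm goes back to Rothschild (1974) and McLennan (1984). Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991) show that experimentation dies out, and our Lemma 1 is a version of their results. More recently, Kaji, Kandori and Yamamoto (2026) prove that optimal actions in a Gaussian linear model converge with high probability near equilibria that have a unique, regular optimal action.

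Persistent cycles have mostly been attributed to mis-specification, as in Nyarko (1991), Fudenberg, Romanyuk and Strack (2017), and Esponda, Pouzo and Yamamoto (2021). Closest to this paper is Jin (2026), who obtains cycles in correctly specified models with finitely many actions and a smooth prior. Those cycles occur only on a set of parameters of prior probability zero. Ours occur at a parameter of prior probability close to one, with a bounded likelihood ratio between the objective and subjective laws. The geometric idea that two thin Cantor sets can produce a coincidence which survives all small perturbations is borrowed from Newhouse (1970).

Section 2 recalls the model and Section 3 proves the positive result. Section 4 builds the counterexample, Section 5 follows its price path, and Section 6 concludes. A likelihood estimate is proved in the Appendix.

## 2. The Model

We use the model of STV with scalar prices, and allow firms to be forward-looking. There are finitely many firms. We describe one of them and omit its index.

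PERCEIVED DEMAND

The firm chooses prices from a compact set $P\subset[0,\infty)$. Its sales lie in a compact set $X\subset[0,\infty)$ that contains a positive number and carries a probability measure $\nu$ with full support. The firm has a prior $\mu_0$ on a compact metric space $\Theta$ of worlds. In world $\theta$, sales at price $p$ have density $g(x\mid p,\theta)$ with respect to $\nu$, where $g$ is jointly continuous. The demand curve of world $\theta$ is
$$d(p,\theta)=\int x\,g(x\mid p,\theta)\,d\nu .$$

EXPECTED PROFITS

Profit is a continuous function $\pi(p,x)$. Its expectation under a belief $\mu$ is written $\Pi(p,\mu)$. The firm has *marginal cost* $c$ if $\pi(p,x)=(p-c)x$.

A policy assigns a price, measurably, to each history of the firm's own sales. After $t$ observations the firm holds the posterior $\mu_t$ and charges $p_t$. A policy is *optimal* for the discount factor $\delta\in[0,1)$ if, after every history, it maximizes expected discounted profit under the current posterior. For $\delta=0$ this is the rule of STV, with arbitrary tie-breaking.

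OBJECTIVE DEMAND

Actual sales are drawn from a distribution that depends on the current prices of all firms. Given the policies, let $\rho$ be the objective law of the firm's infinite sales history. Let $\lambda$ be its law when $\theta$ is drawn from $\mu_0$ and sales follow $g$. STV use the following four assumptions.

**Assumption 1.** For every belief $\mu$, the function $\Pi(\cdot,\mu)$ has exactly one maximizer.

**Assumption 2.** The function $g$ is strictly positive.

**Assumption 3.** For every $p$, the map $\theta\mapsto g(\cdot\mid p,\theta)$ is injective.

**Assumption 4.** The measure $\rho$ is absolutely continuous with respect to $\lambda$.

**Remarks.** Theorem 8 of STV states that myopic prices converge almost surely. Its proof of convergence uses Assumptions 1, 2 and 4, while Assumption 3 serves to make the limit belief a point mass. We maintain Assumption 2, which implies $d>0$. We never impose Assumption 1. ◁

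## 3. Convergence of prices at almost every cost

LIMIT PRICES

The following fact is essentially known from Easley and Kiefer (1988) and Aghion et al. (1991). We prove it in the form that we need.

**Lemma 1.** *Under an optimal policy, $\lambda$-almost surely, $\mu_t$ converges weakly to the conditional law $\mu_\infty$ of $\theta$ given the entire history. Moreover, every limit point $a$ of $(p_t)$ has two properties:*

*(i) $g(\cdot\mid a,\theta)$ is the same for all $\theta$ in the support of $\mu_\infty$;*

*(ii) $a$ maximizes $\Pi(\cdot,\mu_\infty)$.*

**Proof.** Let $\varphi$ range over a countable dense subset of $C(\Theta)$. Convergence of the bounded martingales $\int\varphi\,d\mu_t$ gives the first claim.

Write $\bar g(x\mid p,\mu)=\int g(x\mid p,\theta)\,d\mu$. By Bayes' rule, the conditional expectation of the absolute value of the next increment of $\int\varphi\,d\mu_t$ is $\Psi_\varphi(p_t,\mu_t)$, where
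$$\Psi_\varphi(p,\mu)=\int\Big|\int\varphi(\theta)\big(g(x\mid p,\theta)-\bar g(x\mid p,\mu)\big)\,d\mu\Big|\,d\nu .$$
The squared increments have a finite expected sum, so $\Psi_\varphi(p_t,\mu_t)\to0$ almost surely. Since $\Psi_\varphi$ is continuous, $\Psi_\varphi(a,\mu_\infty)=0$ for every $\varphi$. Continuity of $g$ and full support of $\nu$ now give (i).

At date $t$ the firm could charge any $p'$, disregard the resulting sale, draw $x$ from $\bar g(\cdot\mid p_t,\mu_t)$, and continue as its policy does after $x$. This plan is an average of policies, so it is not an improvement. Hence
$$\Pi(p',\mu_t)-\Pi(p_t,\mu_t)\le\frac{\max|\pi|}{1-\delta}\iint\big|g(x\mid p_t,\theta)-\bar g(x\mid p_t,\mu_t)\big|\,d\nu\,d\mu_t .$$
By (i), the right side tends to zero along any subsequence on which $p_t\to a$. This proves (ii). ◁

GENERIC STABILITY

If prices converge, Lemma 1 says that the limit price is optimal for the limit belief and that no sale at this price revises that belief. This is a conjectural equilibrium in the sense of STV. In place of uniqueness we consider the following condition.

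**Assumption 5.** The prior is concentrated on countably many worlds. For each of them, $d(\cdot,\theta)$ extends to a function on $\mathbb R$ that is $C^2$ outside a finite set and has Lipschitz constant $L(\theta)$. Moreover, $\int L\,d\mu_0<\infty$.

We use Sard's theorem (1942) for $n=1,2$: the critical values of a real $C^n$ function on an open subset of $\mathbb R^n$ form a Lebesgue null set.

**Theorem 1.** *Suppose that Assumption 2 holds, together with Assumption 3 or Assumption 5. There is a Lebesgue null set $N$, depending only on the firm's price set, conjectures and prior, with the following property. If the firm has marginal cost $c\notin N$, then its prices converge $\lambda$-almost surely, for every $\delta<1$ and every optimal policy.*

*Consequently, if these hypotheses and Assumption 4 hold for every firm, the economy converges to a conjectural equilibrium with objective probability one.*

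**Proof.** Let $\theta$ be the world drawn from $\mu_0$, and write $d=d(\cdot,\theta)$. Almost surely $\theta$ lies in the support of $\mu_\infty$. By Lemma 1, two distinct limit prices $a$ and $b$ satisfy $(a-c)d(a)=(b-c)d(b)$. Since $d>0$, this forces $d(a)\ne d(b)$ and
$$c=F_\theta(a,b):=\frac{a\,d(a)-b\,d(b)}{d(a)-d(b)} .\tag{1}$$

*Part A.* Suppose that Assumption 3 holds. Then $\mu_\infty$ is the point mass at $\theta$, so $a$ and $b$ both attain $V(c,\theta)=\max_p(p-c)d(p,\theta)$. The convex function $V(\cdot,\theta)$ therefore has a kink at $c$. If this happens with positive probability, the convex function $\int V(\cdot,\theta)\,d\mu_0$ has a kink at $c$ as well. Let $N$ be its countable set of kinks.

*Part B.* Suppose that Assumption 5 holds. Let $E$ consist of

- the points of $P$ that are isolated in $P$ on at least one side;
- the points where one of the countably many curves fails to be $C^2$;
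- the points where two of the curves meet with different slopes.

A point of the last kind is an isolated zero of the difference of two curves. Hence $E$ is countable.

Almost surely, $\mu_\infty$ is concentrated on the atoms of $\mu_0$ and has an atom at $\theta$. Also $\int L\,d\mu_\infty<\infty$ almost surely, because its expectation is $\int L\,d\mu_0$.

Let $a\notin E$ be a limit price. By Lemma 1(i), the curves of all atoms of $\mu_\infty$ have the value $d(a)$ at $a$. As $a\notin E$, they all have the slope $d'(a)$ there. By dominated convergence, $\Pi(\cdot,\mu_\infty)$ has derivative $d(a)+(a-c)d'(a)$ at $a$. This derivative is zero, since $a$ is a maximizer and is approached by $P$ from both sides. If $b\neq a$ is another limit price, (1) gives
$$\frac{\partial F_\theta}{\partial a}(a,b)=\frac{d(a)+(a-c)d'(a)}{d(a)-d(b)}=0 .$$
The same argument applies with $a$ and $b$ interchanged.

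There are now three cases. If $a,b\in E$, then $c$ lies in a countable set. If only one of them is in $E$, say $b$, then $c$ is a critical value of $F_\theta(\cdot,b)$. If neither is, then $c$ is a critical value of $F_\theta$. These functions are $C^2$ on the open sets where $d(a)\neq d(b)$ and the variable arguments avoid the finite exceptional set of $d$. Let $N$ be the union of all these sets of values, over the atoms $\theta$ and the points of $E$. It is null by Sard's theorem.

In both parts, $c\notin N$ leaves almost surely only one limit price. Assumption 4 transfers this conclusion from $\lambda$ to $\rho$. ◁

## 4. An economy with Hölder conjectures

The Lipschitz constants entered the proof only to justify a differentiation under the integral. We now show that the result depends on that step.

In the economy to be constructed, a single firm avoids most prices because it fears a loss there. Charging a price at one end of the range slowly refutes its fears about a ladder of prices at the other end, one rung at a time. When a rung is more profitable than the current price, the firm moves there. A finer ladder then starts to open at the first end. Whatever the cost function, each move improves profit by at most a few rungs of the current ladder. The two ends thus keep overtaking each other by shrinking amounts.

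Fix $\alpha,\varepsilon\in(0,1)$ and $\bar\delta\in[0,1)$. Choose
$$\alpha'\in(2\alpha-\alpha^2,1),\qquad r\ge\max\{3,\,2/(1-\alpha)\},$$
and an integer $M\ge200$ with $M^{1-\alpha'}\ge4^{r+1}$. Put $s_j=M^{-j}$.

Let $P=[1-\gamma,1+\gamma]$, where $\gamma$ is chosen below, and write prices as $p=1+\gamma q$ with $q\in[-1,1]$. Let $X=\{0,1\}$, with $\nu$ uniform. The objective probability of a sale is
$$f(q)=1-p/2=(1-\gamma q)/2 .$$
In world $\theta$ it is $f(q)-\gamma^2\ell(q,\theta)$, where $\ell\ge0$ is called the *loss*. The true world $\theta^*$ has zero loss.

LADDERS

We define finite sets $Y_j\subset[-1,1]$ of *nodes of generation* $j$. Each node $y\in Y_j$ carries a binary word $\chi(y)$ of length $j$. Generation 0 consists of $y_0=-1$, with the empty word. Generation 1 consists of $y_1=1-2s_1$, with the word $0$. For $j\ge2$, the set $Y_j$ consists of the *children*
$$y[k,i]=y+(-1)^j(2i+k)s_j,\qquad k\in\{0,1\},\quad 1\le i\le8M,$$
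of the nodes $y\in Y_{j-2}$. The word of $y[k,i]$ is $\chi(y)$ followed by $k$ and then by $i\bmod2$. Even generations lie at the bottom of the price range and odd generations at the top.

The *cell* $C(y)$ of $y\in Y_j$ is the closed interval between $y$ and $y+(-1)^j17s_{j+1}$. The cells of the children of $y$ lie inside $C(y)$. They are at distance at least $2s_{j+2}$ from $y$ and at least $s_{j+2}/2$ from each other. All cells lie in $\{|q|\ge3/4\}$.

Let $K$ be the closure of the set of nodes. Induction on the generation gives the following facts for $y\in Y_j$.

- Points of $K$ outside $C(y)$ are at distance at least $s_j/2$ from $C(y)$.
- Points of $K\cap C(y)$ other than $y$ lie in the cells of the children of $y$.

The nodes whose cells contain a given $q\in K$ thus form a chain that starts at $y_0$ or $y_1$, in which each node is a child of the one before. We call it the *address* of $q$. If the address is finite, then $q$ is its last element.

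BARRIER WORLDS

For each $j\ge2$, each $w\in\{0,1\}^{j-1}$ and each $1\le i\le8M$, there is a *barrier* $\theta=(w,i)$ of generation $j$. Define
$$B_\theta=\bigcup\{C(y[k,i]):\ y\in Y_{j-2},\ \chi(y)k=w\},\qquad S_\theta=\{z\in Y_{j-1}:\ \chi(z)=w\}.$$
The barrier has prior odds $o_j$ against $\theta^*$, and loss
$$\ell(q,\theta)=H_j\Big(1-\frac{2\operatorname{dist}(q,B_\theta)}{s_j}\Big)^{+}+e_{j,i}\Big(1-\frac{\operatorname{dist}(q,S_\theta)}{s_{j+1}}\Big)^{+}.$$
A term that refers to an empty set is zero. The constants are
$$\beta_j=\frac{\varepsilon}{4M\cdot4^{j}},\qquad o_j=\beta_j^{\,r},\qquad H_j=\frac{1000\,s_{j-1}}{o_j\beta_j},$$
and the numbers $e_{j,i}\in(0,s_{j+1}/8]$ are chosen below.

On $K$, this loss equals $H_j$ on $B_\theta$, equals $e_{j,i}$ on $S_\theta$, and is zero elsewhere. So the barrier blocks the prices in $B_\theta$, and it is slowly refuted at the prices in $S_\theta$, which lie at the other end of the range. One barrier blocks many cells, which keeps the number of barriers small. There are $4M\cdot2^j$ barriers of generation $j$, so
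$$\sum_{\text{barriers}}\beta_j=\varepsilon/2 .\tag{2}$$

The ratio $H_j/s_j$ is a constant multiple of $4^{(r+1)j}$. By the choice of $M$, the ratio $H_j/s_j^{\alpha'}$ is bounded. Hence $H_j\to0$, and all barrier losses are $\alpha'$-Hölder with a common constant $A_1$ that does not depend on the choice of the $e_{j,i}$.

GAP WORLDS

For each $n\ge0$ there is a *gap world* with prior odds $o_*2^{-(\alpha'-\alpha)n}$ and loss
$$\ell(q,n)=A\,2^{-\alpha n}\min\big\{1,\ (2^{n+1}\operatorname{dist}(q,K)-1)^+\big\}.$$
Here $o_*$ makes these odds sum to $\varepsilon/2$, and $A$ satisfies $o_*A>8A_1+16$. Gap worlds agree with the truth on $K$.

This completes the list of worlds. All losses are bounded by $\bar\ell=1+A+\sup_jH_j$. We set
$$\gamma=\frac{1-\bar\delta}{10\,\bar\ell},\qquad\eta=\frac{\gamma s_1}{8}.$$
All sale probabilities then lie in $[1/4,3/4]$.

TIME SCALES

It remains to choose the $e_{j,i}$. Put $n_1=1$. Given $n_{j-1}$, put $N_{j,0}=n_{j-1}$. For $i=1,\dots,8M$ in turn, choose first $e_{j,i}$ and then an integer $N_{j,i}>N_{j,i-1}$ such that
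$$\gamma^4e_{j,i}^2N_{j,i-1}\le\tfrac1{10},\qquad\bar\ell\exp(-\gamma^4e_{j,i}^2N_{j,i}/2)\le s_{j+2}/8 .\tag{3}$$
Then put $T_j=\sum_{h=2}^j2^hN_{h,8M}$, and choose an integer $n_j\ge jT_j$ such that
$$\bar\ell\exp(-\gamma^4H_h^2n_j/2)\le s_{j+2}/8\qquad\text{for }2\le h\le j .\tag{4}$$

**Lemma 2.** *The economy fits the model of Section 2 and satisfies Assumption 2. Also $\mu_0(\theta^*)\ge1-\varepsilon$, so that $\rho\le\lambda/(1-\varepsilon)$ under every policy. The demand curves are piecewise linear with finitely many pieces, they are $\alpha$-Hölder with a common constant, and $\int L^\alpha d\mu_0<\infty$.*

**Proof.** Topologize $\Theta$ as the one-point compactification of the discrete set of barriers and gap worlds, with $\theta^*$ as the added point. Losses tend to zero uniformly as $\theta\to\theta^*$, so $g$ is continuous. By (2), the prior odds of the false worlds sum to at most $\varepsilon$. Since $\rho$ is the law of sales in world $\theta^*$, we get $\lambda\ge(1-\varepsilon)\rho$.

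Barrier losses are piecewise linear by definition. So are gap losses, because only finitely many components of $[-1,1]\setminus K$ contain points at distance more than $2^{-n-1}$ from $K$. Gap losses are $\alpha$-Hölder with constant $2A$, and barrier losses are uniformly $\alpha'$-Hölder with $\alpha'>\alpha$.

Finally, the Lipschitz constants are $O(4^{(r+1)j})$ for barriers and $O(2^{(1-\alpha)n})$ for gap worlds. Up to constants, $\int L^\alpha d\mu_0$ is therefore at most
$$1+\sum_j2^j\,4^{(\alpha(r+1)-r)j}+\sum_n2^{(\alpha(1-\alpha)-(\alpha'-\alpha))n}.$$
Both series converge by the choice of $r$ and $\alpha'$. ◁

## 5. Learning dynamics

Let $\mathcal U$ be the set of profit functions
$$\pi(p,x)=px-\kappa(p,x)$$
for which $\kappa(\cdot,0)$ and $\kappa(\cdot,1)$ have supremum norm and Lipschitz constant less than $\eta$. It is an open neighbourhood of $px$ in the Lipschitz norm, and it contains every marginal cost $c\in[0,\eta)$. The economy was chosen without reference to $\kappa$. Throughout this section, fix $\pi\in\mathcal U$, a discount factor $\delta\le\bar\delta$, and an optimal policy.

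OPTIMAL PRICES

Expected profit in world $\theta$ can be written as
$$\gamma^2\big(u(q)-b(q)\ell(q,\theta)\big),$$
where $\gamma^2u$ is true expected profit and $b(q)=\pi(p,1)-\pi(p,0)$. We have $|b-1|\le2\gamma$, and $b$ has Lipschitz constant at most $2\gamma$.

Since $pf=(1-\gamma^2q^2)/2$, the function $u(q)+q^2/2$ has Lipschitz constant at most $2\eta/\gamma=s_1/4$. So $u$ has Lipschitz constant at most $5/4$ and oscillation at most $1$. On each of the two intervals that make up $\{|q|\ge3/4\}$, it increases towards the centre, with difference quotients between $1/2$ and $2$. Moreover,
$$s_1\le u(y_1)-u(y_0)\le3s_1 .\tag{5}$$

Let $q_t$ be the price at date $t$, and let $m_t(\theta)$ be the posterior odds of $\theta$ against $\theta^*$. Put
$$Z_t=\sum_\theta m_t(\theta)\ge1,\qquad\Lambda_t(q)=\sum_\theta m_t(\theta)\ell(q,\theta).$$
The next lemma is all that we use about optimality.

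**Lemma 3.** *Let $q'\in[-1,1]$ and $\Delta(\theta)=\ell(q_t,\theta)-\ell(q',\theta)$. Then*
$$u(q')-u(q_t)\le2\Lambda_t(q'),\tag{6}$$
$$\sum_\theta m_t(\theta)\Delta(\theta)^+\le4\sum_\theta m_t(\theta)\Delta(\theta)^-+4Z_t|q_t-q'| .\tag{7}$$

**Proof.** Write $q=q_t$. Let $W_x(\theta)$ be the discounted value in world $\theta$ of the continuation of the policy after outcome $x$, and put $D=W_1-W_0$. In each world, expected profit varies over prices by at most $3\gamma^2\bar\ell$. Thus
$$|D|\le3\gamma^2\bar\ell/(1-\bar\delta)\le\gamma/2,\qquad\tfrac12\le b(q)+\delta D\le2 .$$

First let the firm charge $q'$ and then, whatever the outcome, use the continuation after a sale with probability $f(q)$ and the other continuation otherwise. Its gain in world $\theta$, divided by $\gamma^2$, is
$$u(q')-u(q)-b(q')\ell(q',\theta)+(b(q)+\delta D)\ell(q,\theta)\ \ge\ u(q')-u(q)-2\ell(q',\theta).$$
The $m_t$-weighted sum of the gains is not positive. As $Z_t\ge1$, this gives (6).

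Next let the firm charge $q'$ and keep both continuations unchanged. Its gain, divided by $\gamma^2$, is
$$(b(q)+\delta D)\Delta(\theta)+\Big[u(q')-u(q)+(b(q)-b(q'))\ell(q',\theta)+\frac{\delta D\,(q-q')}{2\gamma}\Big].$$
The bracket is at most $(\frac54+\frac15+\frac14)|q-q'|\le2|q-q'|$ in absolute value. The first term is at least $\frac12\Delta^+-2\Delta^-$. Summing with weights $m_t$ gives (7). ◁

POSTERIOR ODDS

The evidence against a world is measured by
$$I_t(\theta)=\gamma^4\sum_{\tau<t}\ell(q_\tau,\theta)^2 .$$

**Lemma 4.** *With $\rho$-probability at least $1-\varepsilon$, the following holds for all $t$, all $j$ and all barriers $\theta$ of generation $j$:*
$$o_j\beta_j\,e^{-6I_t(\theta)}\le m_t(\theta)\le\beta_j\,e^{-I_t(\theta)/2}.\tag{8}$$

The proof is in the Appendix. On this event the barriers have total weight at most $\varepsilon/2$ at all times, by (2). The rest of the argument is deterministic.

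MARKED NODES

The profit function determines which nodes can come into play. We *mark* these nodes recursively, and give each marked node other than $y_0$ a *predecessor* in the previous generation.

Mark $y_0$ and $y_1$, and let $y_0$ be the predecessor of $y_1$. A marked node $z\in Y_{j-1}$, $j\ge2$, with predecessor $y$ is *viable* if
$$u(z)\ge u(y)-s_j .$$
Let $z$ be viable, and let $k$ be the last letter of $\chi(z)$. The *ladder* of $z$ consists of the nodes $v_i=y[k,i]$, $1\le i\le8M$. Let $i(z)$ be the least $i$ with
$$u(v_i)\ge u(z)+s_j/2 .$$
Mark $v_{i(z)}$, and also $v_{i(z)-1}$ if $i(z)>1$. Let $z$ be their predecessor. Nodes that are not viable lead to no further marks.

**Lemma 5.** *The index $i(z)$ always exists. If $v\in Y_j$ is marked and has predecessor $z$, then $\chi(v)$ extends $\chi(z)$ by one letter, and $u(v)\le u(z)+7s_j$. Distinct marked nodes have distinct words.*

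**Proof.** We use induction on $j$. For $j=1$, see (5). Let $z\in Y_{j-1}$ be viable with predecessor $y$. Then $\chi(z)=\chi(y)k$ and $u(z)\le u(y)+7s_{j-1}$. Consecutive rungs are $2s_j$ apart, so
$$s_j\le u(v_{i+1})-u(v_i)\le4s_j .\tag{9}$$
Also $u(v_{8M})\ge u(y)+8s_{j-1}\ge u(z)+s_{j-1}$, so $i(z)$ exists.

If $i(z)=1$, viability gives $u(v_1)\le u(y)+6s_j\le u(z)+7s_j$. If $i(z)>1$, minimality and (9) give $u(v_{i(z)})<u(z)+\frac92s_j$. Finally, $\chi(v_i)$ is $\chi(z)$ followed by $i\bmod2$, and the marked rungs have indices of different parity. ◁

Note that a marked node of generation at least 2 is a child of the predecessor of its predecessor.

THE PRICE PATH

A node of generation $j\ge1$ is *mature* at date $t$ if it has been charged at least $n_j$ times before $t$. A marked node is *active* at date $t$ if it is $y_0$ or $y_1$, or if its predecessor is mature. At each date only finitely many nodes are active.

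**Lemma 6.** *On the event of Lemma 4, every $q_t$ is an active and viable node. Moreover, no viable node $z\in Y_{j-1}$ is charged more than $N_{j,i(z)}$ times.*

**Proof.** Suppose that both claims hold before date $t$. All earlier prices lie in $K$, so the gap worlds still have their prior odds, and $Z_t\le2$. Mature nodes have been charged, so they are active and viable.

*Step 1. Mature nodes carry almost no loss.* Let $z\in Y_j$ be mature. A barrier with $z\in B_\theta$ has some generation $h\le j$, and $I_t(\theta)\ge\gamma^4H_h^2n_j$. By (2), (4) and (8),
$$\sum_{\theta:\,z\in B_\theta}m_t(\theta)\ell(z,\theta)\le s_{j+2}/8 .\tag{10}$$
Barriers with $z\in S_\theta$ have generation $j+1$, and together they contribute at most $s_{j+2}/8$ to $\Lambda_t(z)$. No other world has a loss at $z$. Hence (6) gives
$$u(q_t)\ge u(z)-s_{j+2}/2 .\tag{11}$$

*Step 2. Barriers are not refuted too early.* Let $\theta=(w,i)$ have generation $j$. We claim that $I_t(\theta)\le1/10$, unless some mature node $z$ has $\chi(z)=w$ and $i\le i(z)$.

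Suppose that there is no such $z$. If an earlier price lay in $B_\theta$, its address would contain a node $v=y[k,i]$ with $\chi(y)k=w$. That price is active, so its successive predecessors are mature, down to $y_1$. Its address consists of the price itself and every second one of its predecessors. Thus $v$ would be marked, with a mature predecessor $z$ that has word $w$ and $i\le i(z)$. This has been excluded.

So only earlier prices in $S_\theta$ contribute to $I_t(\theta)$. By Lemma 5 they all equal one marked node $z$. If $z$ is not mature, it has been charged fewer than $N_{j,0}$ times. If it is mature, then $i>i(z)$, and it has been charged at most $N_{j,i(z)}$ times. In either case the count is at most $N_{j,i-1}$, and (3) proves the claim.

*Step 3. The price lies in $K$.* Suppose that $\zeta=\operatorname{dist}(q_t,K)>0$, and let $q'$ be a nearest point of $K$. Take $n\ge0$ with $2^{-n}\le\zeta<2^{1-n}$. Gap world $n$ contributes at least $o_*A\zeta^{\alpha'}/2$ to the left side of (7). Only barriers can have $\Delta^->0$, and for them $\Delta^-\le A_1\zeta^{\alpha'}$. So the right side of (7) is at most $(4A_1+8)\zeta^{\alpha'}$. This contradicts the choice of $A$.

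*Step 4. Every node in the address of $q_t$ is active.* Otherwise let $v=y[k,i]\in Y_j$ be the first one that is not. Then $y$ is active. Consider the barrier $\theta=(\chi(y)k,i)$, which has $q_t\in B_\theta$.

Suppose first that $I_t(\theta)\le1/10$, and apply (7) with $q'=y$. We have $\ell(y,\theta)=0$. By (8), the left side of (7) is at least
$$m_t(\theta)H_j\ge o_j\beta_jH_j/2=500\,s_{j-1}.$$
Any barrier $\theta'$ with $y\in B_{\theta'}$ also has $q_t\in B_{\theta'}$. So $\Delta^-$ can be positive only for barriers with $y\in S_{\theta'}$, and it is then at most $s_j/8$. Since $|q_t-y|\le17s_{j-1}$, the right side of (7) is at most $s_j/2+136\,s_{j-1}$. This is a contradiction.

By Step 2, there is therefore a mature node $z$ with word $\chi(y)k$ and $i\le i(z)$. Its predecessor is a marked node with word $\chi(y)$, and so equals $y$ by Lemma 5. Thus $v$ is rung $i$ of the ladder of $z$. As $v$ is not active, $i\le i(z)-2$. By (9) and the minimality of $i(z)$, we have $u(v)<u(z)-s_j/2$. Since $q_t\in C(v)$,
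$$u(q_t)\le u(v)+34s_{j+1}<u(z)-s_{j+1}.$$
This contradicts (11) for $z\in Y_{j-1}$.

*Step 5. The price is an active and viable node.* By Step 4 the address of $q_t$ is finite, so $q_t$ is an active node. It is not $y_0$, by (5), (6) and $\Lambda_t(y_1)\le s_3/8$. The node $y_1$ is viable by (5). Any other active node has a mature predecessor, and (11) for that predecessor shows that $q_t$ is viable.

*Step 6. The firm moves on.* Suppose that $q_t=z\in Y_{j-1}$ has already been charged $N_{j,i(z)}$ times. Let $y$ be its predecessor, and let $v=v_{i(z)}$. Three kinds of barriers contribute to $\Lambda_t(v)$.

- The barrier $(\chi(z),i(z))$ contributes at most $s_{j+2}/8$, by (3) and (8).
- Barriers with $y\in B_\theta$ contribute at most $s_j/8$. Indeed, either $y=y_0$ and there are none, or $y$ is mature and (10) applies.
- Barriers with $v\in S_\theta$ contribute at most $s_{j+2}/8$.

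Hence $\Lambda_t(v)<s_j/4$, and (6) gives $u(v)-u(z)<s_j/2$. This contradicts the definition of $i(z)$, and completes the induction. ◁

## 6. Robust failure of global stability

We can now state the main result.

**Theorem 2.** *Let $\alpha,\varepsilon\in(0,1)$ and $\bar\delta\in[0,1)$. There is a one-firm economy with binary sales, a price interval $P=[1-\gamma,1+\gamma]$, objective demand $1-p/2$ and countably many worlds, that has the following properties.*

*(i) Assumption 2 holds, and the true world has prior probability at least $1-\varepsilon$. Under every policy, Assumption 4 holds with $d\rho/d\lambda\le1/(1-\varepsilon)$.*

*(ii) The conjectured demand curves are piecewise linear and $\alpha$-Hölder with a common constant. Their Lipschitz constants satisfy $\int L^\alpha d\mu_0<\infty$.*

*(iii) There is an open neighbourhood $\mathcal U$ of $px$ in the Lipschitz norm, containing an interval of marginal costs, such that the following holds for every $\pi\in\mathcal U$, every $\delta\le\bar\delta$ and every optimal policy. With objective probability at least $1-\varepsilon$, all prices lie in the bottom eighth or the top eighth of $P$, and the fraction of the first $t$ prices in the top eighth has lower limit $0$ and upper limit $1$.*

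**Proof.** Parts (i) and (ii) are Lemma 2. For (iii), consider the event of Lemma 4. By Lemma 6 all prices are nodes, so $|q_t|\ge3/4$.

Fix $j\ge2$. A node of a generation later than $j$ can be charged only after some node of generation $j$ has matured. There are finitely many nodes of generation at most $j$, and each is charged finitely often. So there is a first date at which a node of generation $j$ is mature.

Before that date, generation $j$ has been charged at least $n_j\ge jT_j$ times, and no later generation has been charged. By Lemma 5 there are at most $2^{h-1}$ marked nodes of generation $h-1$. So, by Lemma 6, the earlier generations have been charged at most $T_j$ times in total. Generation $j$ thus accounts for a fraction of at least $j/(j+1)$ of all prices so far. Odd generations lie in the top eighth of $P$ and even generations in the bottom eighth. ◁

The economy meets all of Assumption 5 except the finite mean of $L$. In Theorem 1 that requirement therefore cannot be replaced by a finite moment of any lower order, by a uniform Hölder bound of any exponent below one, or by both together.

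**Remarks.** The oscillation does not come from the way ties are broken. Take $\delta=0$ and a marginal cost $c\in[0,\eta)$. On the event of Lemma 4, the proof of Lemma 6 shows that every maximizer of current expected profit is a node. There are countably many finite histories of nodes and sales, and after each of them a tie between two given nodes holds for at most one $c$. So, for all but countably many $c$, the optimal price on that event is unique at every date. Indifference appears only in the limit.

The results have restrictions. The interval $P$ in Theorem 2 is short, which is what keeps a patient firm from experimenting. The false conjectures are not monotone in price, as the STV model permits. Theorem 1 does not cover priors with an atomless part when Assumption 3 fails. Neither theorem settles moduli of continuity that lie between the Hölder classes and the Lipschitz class. ◁

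## APPENDIX. LIKELIHOOD RATIOS

We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $1/\beta$ with probability at most $\beta$.

**Proof of Lemma 4.** Fix a barrier $\theta$ of generation $j$. Let $R_t=m_t(\theta)/o_j$ be its likelihood ratio against the truth. At a given date, let $f$ and $g$ be the true and the conjectured probabilities of a sale. Both lie in $[1/4,3/4]$, and $(f-g)^2=I_{t+1}(\theta)-I_t(\theta)$ is determined by the past.

Under $\rho$, the conditional expectation of $\sqrt{R_{t+1}/R_t}$ is
$$1-\tfrac12\Big[(\sqrt f-\sqrt g)^2+(\sqrt{1-f}-\sqrt{1-g})^2\Big]\le1-\tfrac13(f-g)^2 .$$
The conditional expectation of $R_t/R_{t+1}$ is
$$1+\frac{(f-g)^2}{g(1-g)}\le1+6(f-g)^2 .$$
Hence $\sqrt{R_t}\,e^{I_t/3}$ and $R_t^{-1}e^{-6I_t}$ are non-negative supermartingales that start at $1$. Outside an event of probability at most $2\beta_j$, we therefore have, for all $t$,
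$$\beta_je^{-6I_t}\le R_t\le\beta_j^{-2}e^{-2I_t/3}.$$
Multiplying by $o_j\le\beta_j^3$ gives (8). By (2), the exceptional events of all barriers together have probability at most $\varepsilon$. ◁
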